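\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\miss}{\operatorname{miss}}

\begin{document}

\title{Attacking Power Indices on Arbitrary Networks:\\ Tight Approximation Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to lower the Shapley value of a player by changing, at piecewise linear cost and within a budget, the probabilities with which the other players participate. For the neighborhood centrality game, Istrate, Bonchi\c{s} and Br\^{i}ndu\c{s}escu solved this problem on complete graphs, stars and cycles with equal cost slopes.

We treat all graphs and all slopes. A deterministic polynomial-time algorithm finds a single attack that achieves at least $2/e$ of the largest possible decrease, and leaves at most $\frac32(1-e^{-2})$ times the smallest possible Shapley value. Unless $\mathrm{P}=\mathrm{NP}$, neither constant can be improved. The same holds for cutoff centrality and full credit games. For full obligation games we prove the conjectured NP-hardness, and show that the threshold for the decrease is $1-1/e$.
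\end{abstract}

\section{Introduction}

The \textit{power} of an agent depends on who else shows up. An adversary who cannot touch a given agent may still weaken it, by making its substitutes more dependable or its partners less so. The reliability extension of a cooperative game \cite{BMFT} models such situations, and its strategic use was first examined in \cite{BSS}.

Our starting point is the work of Istrate, Bonchi\c{s} and Br\^{i}ndu\c{s}escu \cite{IBB}, who posed the budgeted optimization problem. They found optimal attacks on network centrality for complete graphs, stars and cycles, when all players are equally expensive to influence \cite[Theorems 4, 5]{IBB}. They did the same for credit attribution games with two authors per paper \cite[Theorems 9, 10]{IBB}, and conjectured that fractional attacks on general full obligation games are intractable. We drop these restrictions and ask \textbf{how good an attack can be found in polynomial time on an arbitrary instance}.

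\textbf{Contributions and outline} Section~\ref{s:problem} states the problem. An attack is judged either by its \textit{damage}, the decrease of the target's Shapley value, or by its \textit{residual}, the value that remains. Sections~\ref{s:tech} and~\ref{s:formulas} define the games and give formulas for their Shapley values. The table shows the best factors achievable in polynomial time for fractional attacks on $n$ players, assuming $\mathrm{P}\neq\mathrm{NP}$.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Game & Damage & Residual\\
\midrule
neighborhood, cutoff, full credit & $2/e\approx0.736$ & $\frac32(1-e^{-2})\approx1.297$\\
full obligation & $1-1/e\approx0.632$ & no finite factor\\
threshold centrality, fixed $k\ge2$ & not even $2^{-n}$ & no constant factor\\
\bottomrule
\end{tabular}
\end{center}

The first row is our main result (Theorems~\ref{t:alg} and~\ref{t:hard} in Section~\ref{s:net}). One attack attains both of its constants. For comparison, general submodular maximization \cite{CCPV} gives $1-1/e$ for the damage and no factor for the residual. In the limiting case of zero baseline reliabilities, unit slopes and an integer budget, the damage threshold $2/e$ for full credit games follows from a theorem of Barman, Fawzi and Ferm\'e \cite{BFF}. Section~\ref{s:related} explains what we take from their work.

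Section~\ref{s:net} also treats exact optimization in the neighborhood game. With equal slopes it is polynomial on a class of instances that contains complete graphs, stars, cycles and every target of bounded degree. On the other hand, it becomes NP-hard if we subdivide the edges of the star, or allow unequal slopes on the complete graph. Section~\ref{s:credit} proves the conjecture on full obligation games, and shows that both credit games are NP-hard to attack optimally with three authors per paper. The proofs are in Section~\ref{s:proofs} and the Appendix.

\section{Problem Statement and Choice of Games}\label{s:problem}

In the \textit{power index attack problem} of \cite{IBB} we are given a game with unreliable players, a target $x$ and a budget $B>0$. We may pay to alter the reliabilities of the other players, and we want the Shapley value of $x$ to end up as small as possible. Maximum damage and minimum residual are attained by the same attacks, but the two lead to different notions of approximation. Damage is the more demanding measure when the budget is small. The residual is more demanding when the target can lose almost all of its power.

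\textbf{Choice of games} We keep the five games of \cite{IBB}. Their Shapley values can be computed in polynomial time, so our lower bounds concern only the choice of the attack. In three of the games the other players are substitutes for the target, and in the full obligation game they are complements. In the threshold game they can be either.

\begin{example}\label{ex}
On the path $x-y-z$, let the value of a coalition be its size plus the number of outside nodes with at least two neighbors in it. With all reliabilities equal to $1$, the marginal contribution of $x$ is $2$ in the order $z,x,y$ and $1$ in the other five orders. So $x$ has Shapley value $7/6$. If the reliability of $z$ drops to $0$, that value drops to $1$.
\end{example}

Thus the statements that centrality is monotone in the reliabilities and that removals never help \cite[Corollary 1, Theorem 3]{IBB} fail for the threshold game with $k=2$. They do hold for the other two centrality games.

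\section{Technical Details}\label{s:tech}

A game is a function $v$ on the subsets of a set $V$ of $n$ players. The Shapley value $Sh[v](x)$ is the expectation of $v(S\cup\{x\})-v(S)$, where $S$ is the set of predecessors of $x$ in a uniformly random order. We put $J=V\setminus\{x\}$, and write $|z|$ for the sum of the entries of a nonnegative vector $z$. In a graph on $V$, $N(y)$ is the set of neighbors of $y$, and $N[y]=N(y)\cup\{y\}$.

The centrality games (see \cite{MASRJ}) and credit attribution games \cite{Karpov} are the following.
\begin{itemize}
\item[-] \textit{Neighborhood game} $\Gamma_{NC_1}$: $v(S)$ counts the nodes $y$ with $N[y]\cap S\ne\emptyset$.
\item[-] \textit{Threshold game} $\Gamma_{NC_2}$: $v(S)$ counts the nodes $y$ with $y\in S$ or $|N(y)\cap S|\ge k$. For $k=1$ this is $\Gamma_{NC_1}$.
\item[-] \textit{Cutoff game} $\Gamma_{NC_3}$: edges have lengths, and $v(S)$ counts the nodes within distance $d_{cut}$ of $S$.
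\item[-] \textit{Full credit game} $\Gamma_{FC}$: paper $i$ has authors $C_i\subseteq V$ and weight $w_i\ge0$, and $v(S)$ is the total weight of the papers with $C_i\cap S\neq\emptyset$.
\item[-] \textit{Full obligation game} $\Gamma_{FO}$: $v(S)$ is the total weight of the papers with $C_i\subseteq S$.
\end{itemize}
The games $\Gamma_{NC_1}$ and $\Gamma_{NC_3}$ are full credit games, with one paper of weight $1$ for the closed neighborhood or ball of each node. We call these three \textit{coverage games}.

\textbf{Reliability extension and attack models} Player $j$ is \textit{live} with probability $p_j$, independently of the others, and $\overline v(S)$ is the expected value of the live part of $S$. Each player has a baseline $p_j^*\in(0,1]$. A \textit{fractional attack}, or just \textit{attack}, is a vector $p\in[0,1]^J$ with
\[
\sum_{j\in J}\big(L_j\max\{0,p_j^*-p_j\}+R_j\max\{0,p_j-p_j^*\}\big)\le B,
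\]
where $L_j,R_j>0$ are the \textit{slopes}. A \textit{removal attack} sets some reliabilities to $0$, at a given price per player. All input numbers are rationals in binary. The reliability $p_x>0$ is fixed and only scales the objective, so we define the residual and the damage by
\[
F(p)=Sh[\overline v](x)/p_x,\qquad \Delta(p)=F(p^*)-F(p).
\]
Their optimal values over fractional attacks are $F_{\min}$ and $\Delta_{\max}$.

\textbf{A basis for the algorithms} We use the pipage step of Ageev and Sviridenko \cite{AS}, which here takes the place of the improving swaps of \cite{IBB}.

\begin{lemma}\label{l:pipage}
Let $F$ be affine in each variable, with $\partial_i\partial_jF\ge0$ on $[0,1]^J$. Let $p$ lie in a box $\prod_j[a_j,b_j]\subseteq\prod_j[p_j^*,1]$. With $O(n)$ evaluations of $F$ one can find a point $p'$ in the box that has the same cost, satisfies $F(p')\le F(p)$, and has $a_j<p'_j<b_j$ for at most one $j$.
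\end{lemma}
\begin{proof}
If two coordinates $i,j$ are interior, add $u/R_i$ to one and subtract $u/R_j$ from the other. The cost is unchanged. The second derivative of $F$ in $u$ is $-2\partial_i\partial_jF/(R_iR_j)\le0$, so one end of the admissible interval for $u$ is at least as good as $u=0$. Moving there reduces the number of interior coordinates.
\end{proof}

\textbf{A basis for the lower bounds} We need a strong form of Feige's theorem on maximum coverage \cite{Feige}; see also \cite{FLT}.

\begin{proposition}[Ezra, Feldman and Schlesinger \cite{EFS}]\label{p:gap}
Fix $0<\varepsilon<1/e$. Given a set $U$, a nonempty list $\mathcal E$ of subsets of $U$ and an integer $1\le K\le|U|$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[-] YES: some $S\subseteq U$ of size $K$ meets every member of $\mathcal E$.
\item[-] NO: every $S\subseteq U$ misses at least a fraction $e^{-|S|/K}-\varepsilon$ of the members.
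\end{itemize}
\end{proposition}

This is Proposition 3.2 in the arXiv version of \cite{EFS}. There the NO condition is stated for $|S|\le MK$, with any constant $M>1$. We take $M=\ln(1/\varepsilon)$, which makes the condition vacuous for larger sets.

For $z\in[0,1]^U$, put each $u$ in $S$ independently with probability $z_u$. In the NO case Jensen's inequality gives
\begin{equation}\label{e:miss}
\miss(z):=\frac1{|\mathcal E|}\sum_{E\in\mathcal E}\prod_{u\in E}(1-z_u)\ \ge\ e^{-|z|/K}-\varepsilon .
\end{equation}

\section{Closed-form formulas}\label{s:formulas}

We use Owen's integral form of the Shapley value \cite{Owen}. Let $W_t\subseteq J$ contain each $j$ independently with probability $tp_j$. In a coverage game, for $A\subseteq J$, let $w_A$ be the total weight of the papers with author set $A\cup\{x\}$, and let $\mathcal A=\{A:w_A>0\}$.

\begin{proposition}\label{p:formulas}
In a coverage game,
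\begin{equation}\label{e:cov}
F(p)=\sum_{A\in\mathcal A}w_A\,g_A(p),\qquad g_A(p)=\int_0^1\prod_{j\in A}(1-tp_j)\,dt .
\end{equation}
In $\Gamma_{FO}$,
\begin{equation}\label{e:fo}
F(p)=\sum_{i:\,x\in C_i}\frac{w_i}{|C_i|}\prod_{j\in C_i\setminus\{x\}}p_j .
\end{equation}
In $\Gamma_{NC_2}$,
\begin{align}
F(p)={}&\int_0^1\Pr\big[|W_t\cap N(x)|<k\big]\,dt\notag\\
&+\sum_{y\in N(x)}\int_0^1(1-tp_y)\Pr\big[|W_t\cap N(y)|=k-1\big]\,dt.\label{e:nc2}
\end{align}
In each case $F(p)$ can be computed exactly in polynomial time.
\end{proposition}
\begin{proof}
Order the players by independent uniform arrival times in $[0,1]$. If $x$ arrives at time $t$, its live predecessors are distributed as $W_t$. Hence $F(p)=\int_0^1\E[v(W_t\cup\{x\})-v(W_t)]\,dt$.

In a coverage game $x$ gains a paper when no coauthor is in $W_t$, and in $\Gamma_{FO}$ when all of them are. In $\Gamma_{NC_2}$ it gains itself when it has fewer than $k$ neighbors in $W_t$. It gains a neighbor $y$ when $y\notin W_t$ and $y$ has exactly $k-1$ neighbors in $W_t$. All integrands are polynomials in $t$ of degree less than $n$, which can be built up one player at a time.
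\end{proof}

\section{Attacking network centralities}\label{s:net}

By \eqref{e:cov}, in a coverage game $F$ is nonincreasing and satisfies the hypotheses of Lemma~\ref{l:pipage}. So it suffices to consider attacks $p\ge p^*$. We write them as $p(s)$, where $p(s)_j=p_j^*+(1-p_j^*)s_j$ and $s$ ranges over
\[
\mathcal P=\Big\{s\in[0,1]^J:\ \sum_jR_j(1-p_j^*)s_j\le B\Big\}.
\]
The function $F$ need not be convex, and we replace it by one that is. Let $Z\subseteq J$ contain each $j$ independently with probability $p_j^*$; these are the players who are live without any help. Put $d=2n$ and
\begin{align*}
h_r(\mu)&=\int_0^1(1-t)^r\Big(1-\frac{t\mu}{d}\Big)^{d}dt,\\
\Phi(s)&=\sum_{A\in\mathcal A}w_A\,\E_Z\Big[h_{|A\cap Z|}\Big(\sum_{j\in A\setminus Z}s_j\Big)\Big].
\end{align*}
From now on $\alpha=2/e$ and $\beta=\frac32(1-e^{-2})$.

\begin{theorem}\label{t:alg}
Consider $\Gamma_{NC_1}$ or $\Gamma_{NC_3}$ on any graph, or any full credit game, with arbitrary baselines, slopes and budget. The following deterministic algorithm runs in polynomial time.
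\begin{framed}
\noindent- Compute the largest damage $\Delta_0$ that can be done by changing one player. If $\Delta_0=0$, return $p^*$.

\noindent- Find $s\in\mathcal P$ that minimizes $\Phi$ up to the additive error
\[
\eta=\min\{\Delta_0,F(1,\dots,1)\}/(100d).
\]
\noindent- Apply Lemma~\ref{l:pipage} to $p(s)$ in the box $\prod_j[p_j^*,1]$ and return the result.
\end{framed}
\noindent Its output $p$ satisfies both
\[
\Delta(p)\ge\alpha\,\Delta_{\max}\qquad\text{and}\qquad F(p)\le\beta\,F_{\min}.
\]
With at most one exception, each player is left at its baseline or raised to $1$.
\end{theorem}

Neither guarantee can be improved, even if the other is given up.

\begin{theorem}\label{t:hard}
Fix $\gamma>0$. In each of $\Gamma_{NC_1},\Gamma_{NC_3},\Gamma_{FC}$ it is NP-hard to find an attack with $\Delta(p)\ge(\alpha+\gamma)\Delta_{\max}$, and NP-hard to find one with $F(p)\le(\beta-\gamma)F_{\min}$. For $\Gamma_{NC_1}$ this holds on bipartite graphs with unit slopes and a common, inverse-polynomially small baseline.
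\end{theorem}

\textbf{Exact attacks} In a coverage game, consider the players that occur in some member of $\mathcal A$. Call two of them, $i$ and $j$, \textit{interchangeable} if $R_i=R_j$ and exchanging $i$ with $j$ preserves the function $A\mapsto w_A$. This is an equivalence relation, and it can be tested in polynomial time.

\begin{theorem}\label{t:exact}
If a coverage game has $\tau\ge1$ classes of interchangeable players, then the best of the following at most $\tau n^\tau$ attacks is optimal.
\begin{framed}
\noindent- Sort each class by decreasing baseline.

\noindent- Choose a prefix of each class, such that the budget suffices to raise all the chosen players to $1$, and raise them.

\noindent- Choose one class, and raise its next player (if any) as far as the remaining budget allows.
\end{framed}
\end{theorem}

In $\Gamma_{NC_1}$ with equal slopes, $\tau=1$ for complete graphs and for the center of a star, and we recover the greedy rule of \cite{IBB}. For a leaf of a star $\tau\le2$, and for cycles $\tau\le4$; in these two cases \cite{IBB} gives shorter lists of candidates. The theorem also covers complete $r$-partite graphs, where $\tau\le r$. It covers a target of degree $D$ in \textit{any} graph, where $\tau<D+2^D$, since nodes at distance two with the same neighbors in $N(x)$ are interchangeable.

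Small departures from the symmetric instances already destroy tractability.

\begin{theorem}\label{t:subset}
Finding an optimal attack in $\Gamma_{NC_1}$ is (weakly) NP-hard
\begin{itemize}
\item[a.] for the center of a star with every edge subdivided once, with unit slopes;
\item[b.] on complete graphs, with slopes in $[\frac12,1]$.
\end{itemize}
\end{theorem}

\textbf{The threshold game} The lack of monotonicity seen in Example~\ref{ex} rules out any analogue of Theorem~\ref{t:alg}.

\begin{theorem}\label{t:nc2}
Fix $k\ge2$. In $\Gamma_{NC_2}$, with costs that may differ between players, each of the following tasks is NP-hard:
\begin{itemize}
\item[a.] deciding whether some removal attack has positive damage;
\item[b.] finding a fractional attack with $\Delta(p)\ge2^{-n}\Delta_{\max}$;
\item[c.] finding a fractional attack with $F(p)\le C\,F_{\min}$, for any constant $C\ge1$.
\end{itemize}
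\end{theorem}

\section{Attacks in credit attribution}\label{s:credit}

Theorems~\ref{t:alg} and~\ref{t:hard} settle full credit games. For full obligation games, \cite[Theorem 7]{IBB} shows that removal attacks are NP-hard, and the fractional case is left there as an open question. The answer is as follows.

\begin{theorem}\label{t:fo}
In $\Gamma_{FO}$, a fractional attack with $\Delta(p)\ge(1-1/e)\Delta_{\max}$ can be found in polynomial time. Achieving any larger constant is NP-hard, even when all baselines and slopes are $1$. Under the same restriction it is NP-hard to decide whether $F_{\min}=0$, and hence to approximate the residual within any finite factor.
\end{theorem}

Two authors per paper is also the limit of the exact algorithms of \cite{IBB}.

\begin{theorem}\label{t:three}
In both $\Gamma_{FC}$ and $\Gamma_{FO}$, finding an optimal fractional attack is NP-hard when every paper has three authors, all weights and slopes are $1$, and all baselines are $1/2$.
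\end{theorem}

\section{Proof Highlights}\label{s:proofs}

This section proves Theorems~\ref{t:alg}, \ref{t:hard}, \ref{t:exact} and~\ref{t:fo}. The other three theorems are proved in the Appendix. We write
\[
I(m)=\int_0^1e^{-tm}\,dt=\frac{1-e^{-m}}m,
\]
so that $\alpha=2(1-I(1))$ and $\beta=3I(2)$.

\subsection{Proof of Theorem~\ref{t:alg}}

Let $\sigma=1/(100d)\le0.005$. We first compare $h_r$ with its target at integer points. The slack $\sigma$ will absorb the error of the convex minimization.

\begin{claim}\label{c:int}
For integers $r\ge0$ and $0\le\ell\le d$,
\begin{align}
h_r(\ell)&\le\frac{\beta-\sigma}{r+\ell+1},\label{e:res}\\
\frac1{r+1}-h_r(\ell)&\ge(\alpha+\sigma)\Big(\frac1{r+1}-\frac1{r+\ell+1}\Big).\label{e:dam}
\end{align}
\end{claim}
\begin{proof}
Both hold for $\ell=0$, since $h_r(0)=1/(r+1)$. Let $\ell\ge1$ and $m=r+\ell$. For $u\in[0,1]$ we have $1-u\le e^{-u-u^2/2}$ and $e^{-u}\le1-u/2$. Therefore
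\[
(1-t)^r(1-t\ell/d)^d\le e^{-tm}e^{-t^2/(2d)}\le e^{-tm}\Big(1-\frac{t^2}{4d}\Big).
\]
So $h_r(\ell)\le I(m)$ always, and
\begin{equation}\label{e:slack}
h_r(\ell)\le I(m)-\frac{e^{-2}}{12d}\le I(m)-\sigma\qquad\text{if }m\le2 .
\end{equation}

For $m=2$, \eqref{e:res} follows from \eqref{e:slack}. For the other values of $m$ we have $(m+1)I(m)<1.27<\beta-\sigma$. Indeed, $(m+1)I(m)$ is $1.264\ldots$ for $m=1$, is $1.266\ldots$ for $m=3$, and is less than $5/4$ for $m\ge4$.

For $m=1$ we have $r=0$ and $\ell=1$, and \eqref{e:slack} gives $1-h_0(1)\ge1/e+\sigma$. This implies \eqref{e:dam}. For $m\ge2$, let $Y\sim\mathrm{Bin}(d,\ell/d)$ and $Y'\sim\mathrm{Bin}(d-1,\ell/d)$. Since $\E(1-t)^Y=(1-t\ell/d)^d$, we have $h_r(\ell)=\E\frac1{r+1+Y}$. The identity $\E[Yf(Y)]=\ell\,\E f(Y'+1)$ and Jensen's inequality give
\begin{align*}
\frac1{r+1}-h_r(\ell)&=\frac1{r+1}\,\E\frac{Y}{r+1+Y}=\frac{\ell}{r+1}\,\E\frac1{r+2+Y'}\\
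&\ge\frac{\ell}{(r+1)(m+2)}=\frac{m+1}{m+2}\Big(\frac1{r+1}-\frac1{m+1}\Big).
\end{align*}
Finally, $\frac{m+1}{m+2}\ge\frac34>\alpha+\sigma$.
\end{proof}

\begin{lemma}\label{l:sandwich}
For every $s\in[0,1]^J$, with $p=p(s)$,
\[
F(p)\le\Phi(s)\le\min\big\{(\beta-\sigma)F(p),\ F(p^*)-(\alpha+\sigma)\Delta(p)\big\}.
\]
\end{lemma}
\begin{proof}
Fix $A\in\mathcal A$. Since $1-tp_j=p_j^*(1-t)+(1-p_j^*)(1-ts_j)$, expanding the product in \eqref{e:cov} gives $g_A(p)=\E_Z f_Z$, where
\[
f_Z=\int_0^1(1-t)^r\prod_{j\in A\setminus Z}(1-ts_j)\,dt,\qquad r=|A\cap Z|.
\]
In particular $g_A(p^*)=\E_Z\frac1{r+1}$.

Now fix $Z$. Let $X$ be a sum of independent Bernoulli variables with means $s_j$, $j\in A\setminus Z$, and let $\mu=\E X$. Then $0\le X\le d$ and $f_Z=\E\frac1{r+X+1}$. We have
\[
f_Z\le h_r(\mu)\le\E\,h_r(X).
\]
The first inequality is the AM--GM inequality, applied after padding the product with ones to $d$ factors. The second is Jensen's inequality, as $h_r$ is convex. Claim~\ref{c:int} with $\ell=X$ now yields
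\[
h_r(\mu)\le(\beta-\sigma)f_Z,\qquad
h_r(\mu)\le\frac1{r+1}-(\alpha+\sigma)\Big(\frac1{r+1}-f_Z\Big).
\]
Average over $Z$, multiply by $w_A$ and sum over $A$.
\end{proof}

\textbf{The guarantees.} Each $g_A$ is strictly decreasing in each $p_j$ with $j\in A$, and $B>0$. So if $\Delta_0=0$, then every player occurring in $\mathcal A$ has baseline $1$, and $p^*$ is optimal. Otherwise $0<\eta\le\sigma\min\{\Delta_{\max},F_{\min}\}$. Let $p(s^{\mathrm{opt}})$ be an optimal attack. By Lemmas~\ref{l:pipage} and~\ref{l:sandwich}, the output $p$ satisfies
\[
F(p)\le\Phi(s)\le\Phi(s^{\mathrm{opt}})+\eta\le\min\{\beta F_{\min},\ F(p^*)-\alpha\Delta_{\max}\}.
\]

\textbf{The running time.} Although $\Phi$ is an average over exponentially many sets $Z$, it can be evaluated exactly. For $0\le i\le d$ consider the polynomial in $t$
\[
M_i(A)=\E_Z\Big[(1-t)^{|A\cap Z|}\Big(\sum_{j\in A\setminus Z}s_j\Big)^i\Big].
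\]
We have $M_0(\emptyset)=1$ and $M_i(\emptyset)=0$ for $i>0$. For $j\notin A$,
\[
M_i(A\cup\{j\})=p_j^*(1-t)M_i(A)+(1-p_j^*)\sum_{a=0}^i\binom ia s_j^{\,i-a}M_a(A).
\]
This computes $\Phi(s)=\sum_Aw_A\sum_i\binom di\int_0^1(-t/d)^iM_i(A)\,dt$ in polynomial time.

Since $d$ is even, $\Phi$ is convex on all of $\mathbb R^J$. The polytope $\mathcal P$ is explicit and full-dimensional. The ellipsoid method minimizes such a function over such a polytope, within error $\eta$, in time polynomial in the input size and $\log(1/\eta)$ \cite[Section 4.3]{GLS}. (Its output is feasible up to a tolerance that we may take exponentially small. Truncating to the cube and scaling down makes it feasible. The loss is negligible, since the Lipschitz constant of $\Phi$ on $[-1,2]^J$ has polynomial bit length.) \qed

The proof is unchanged if $s_j$ is fixed to $0$ for a prescribed set of exempt players, as in the pairwise attack problem of \cite{IBB}.

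\subsection{Proof of Theorem~\ref{t:hard}}

The game $\Gamma_{NC_1}$ is a special case of the other two, so we consider only this game. Take an instance $(U,\mathcal E,K)$ of Proposition~\ref{p:gap}. We use $\ell$ copies of it, with $\ell=1$ for the damage and $\ell=2$ for the residual. Put
\[
B=\ell K,\qquad M=\lceil2(1+B)/\varepsilon\rceil,\qquad \rho=\frac{\varepsilon}{2(1+\ell|U|)},
\]
where $\varepsilon$ is rational.

The graph consists of $x$, disjoint copies $U_1,\dots,U_\ell$ of $U$, and a set $Y$ that has $M$ nodes for each tuple $(E_1,\dots,E_\ell)\in\mathcal E^\ell$. Such a node $y$ is adjacent to $x$ and to the set $A_y$ formed by the copy of $E_i$ in $U_i$, for each $i$. The graph is bipartite and has polynomial size. All slopes are $1$ and all baselines are $\rho$.

Let $p=p^*+z$ be an attack with $z\ge0$, and let $z^i$ be the restriction of $z$ to $U_i$. By \eqref{e:cov},
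\[
F(p)=g_Y(p)+\sum_{y\in Y}g_{A_y\cup\{y\}}(p).
\]
Here $0\le g_Y\le1$ and $\sum_{y\in Y}p_y\le B+\rho|Y|$. Since $|\prod a_j-\prod b_j|\le\sum|a_j-b_j|$ for numbers in $[0,1]$, we also have $|g_{A_y\cup\{y\}}(p)-g_{A_y}(z)|\le p_y+\ell|U|\rho$. The average of $\prod_{u\in A_y}(1-tz_u)$ over $y\in Y$ is $\prod_i\miss(tz^i)$. Consequently
\begin{equation}\label{e:approx}
\Big|\frac{F(p)}{|Y|}-\int_0^1\prod_{i=1}^\ell\miss(tz^i)\,dt\Big|\le\frac{1+B}{|Y|}+\rho(1+\ell|U|)\le\varepsilon .
\end{equation}
Taking $z=0$ shows that $F(p^*)/|Y|$ is within $\varepsilon$ of $1$.

In the YES case, raise the $\ell$ copies of $S$ to $1$. Every $A_y$ then contains at least $\ell$ nodes of reliability $1$, so
\[
F_{\min}/|Y|\le\frac1{\ell+1}+\varepsilon .
\]
In the NO case, apply \eqref{e:miss} to each vector $tz^i$. As $\sum_i|z^i|\le\ell K$, the integrand in \eqref{e:approx} is at least $e^{-t\ell}-2\varepsilon$, however the budget is split between the copies. Hence
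\[
F_{\min}/|Y|\ge I(\ell)-3\varepsilon .
\]

For $\ell=1$, the quantity $\Delta_{\max}/|Y|$ is therefore at least $\frac12-2\varepsilon$ in the YES case and at most $\frac1e+4\varepsilon$ in the NO case. For $\ell=2$, the quantity $F_{\min}/|Y|$ is at most $\frac13+\varepsilon$ in the YES case and at least $I(2)-3\varepsilon$ in the NO case. As $\varepsilon\to0$, the ratios of the NO bounds to the YES bounds tend to $\alpha$ and $\beta$. We can evaluate any attack exactly, so for small $\varepsilon$ an attack as in the theorem would tell the two cases apart. \qed

\subsection{Proof of Theorem~\ref{t:exact}}

Take an optimal attack $p\ge p^*$ that changes only players occurring in $\mathcal A$. Suppose that it raises the reliabilities in a class $C$ by $b$ in total. Let $q\in[0,1]^C$ distribute the same total greedily, in order of decreasing baseline. It has the same cost. The $r$ largest entries of $q$ sum to
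\[
\min\{r,\ b+\text{the sum of the $r$ largest baselines in }C\},
\]
and no $r$ entries of $p|_C$ can sum to more. Thus $q$ majorizes $p|_C$.

By the lemma of Hardy, Littlewood and P\'olya \cite[Lemma 2.B.1]{MOA}, $p|_C$ can be reached from $q$ in finitely many steps of the following kind: move to a point on the segment between the current vector and its image under a transposition. The function $F$ takes equal values at the two ends of such a segment, and it is concave along the segment, as in Lemma~\ref{l:pipage}. So no step decreases $F$, and replacing $p|_C$ by $q$ keeps the attack optimal. We do this in every class.

Each class now has at most one player with $p_j^*<p_j<1$. Apply Lemma~\ref{l:pipage} in the box where these players range over $[p_j^*,1]$ and all others are frozen. The result raises a prefix of each class to $1$. It raises at most one further player, who is next in its class. By monotonicity, one of the listed attacks is at least as good. \qed

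\subsection{Proof of Theorem~\ref{t:fo}}

By \eqref{e:fo}, only decreases are useful. Write $p_j=p_j^*(1-s_j)$, with $s\in[0,1]^J$ and $\sum_jL_jp_j^*s_j\le B$. For a paper $i$ of $x$, let $A_i=C_i\setminus\{x\}$ and $w_i'=\frac{w_i}{|C_i|}\prod_{j\in A_i}p_j^*$. Then
\[
\Delta=\sum_iw_i'\Big(1-\prod_{j\in A_i}(1-s_j)\Big).
\]
We follow the usual relaxation of maximum coverage \cite{AS}. With $\mu_i=\sum_{j\in A_i}s_j$,
\[
(1-1/e)\min\{1,\mu_i\}\le1-e^{-\mu_i}\le1-\prod_{j\in A_i}(1-s_j)\le\min\{1,\mu_i\}.
\]
So it suffices to maximize $\sum_iw_i'\min\{1,\mu_i\}$, which is a linear program.

For the lower bounds, take an instance of Proposition~\ref{p:gap}. For each $E\in\mathcal E$ create a paper with authors $E\cup\{x\}$ and weight $|E|+1$. Let all baselines and slopes be $1$, and let $B=K$. Then $F=|\mathcal E|\miss(s)$ and $F(p^*)=|\mathcal E|$. In the YES case $F_{\min}=0$. In the NO case $F_{\min}\ge(1/e-\varepsilon)|\mathcal E|$ by \eqref{e:miss}. Both hardness claims follow. \qed

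\section{Related work}\label{s:related}

The model and the problem are those of \cite{IBB}, which builds on \cite{BMFT,BSS}. We know of no later results on this problem. Other ways of lowering power or centrality include deleting players from voting games \cite{KR} and changing the edges of a network \cite{WMWR,MSB}.

The closest work in technique concerns \textit{concave coverage}: choose $K$ sets so as to maximize the weighted sum, over the elements, of a function $\varphi$ of the number of times the element is covered. Extending \cite{DMMS}, Barman, Fawzi and Ferm\'e \cite{BFF} showed that the best polynomial-time ratio, for normalized nondecreasing concave sublinear $\varphi$, is $\min_{\ell\ge1}\E\varphi(\mathrm{Poi}(\ell))/\varphi(\ell)$. For $\varphi(j)=2j/(j+1)$ this ratio is $2/e$. That constant, and the comparison of Bernoulli sums with a Poisson or binomial variable at integer means, come from this line of work. Theorems~\ref{t:alg} and~\ref{t:hard} add arbitrary baselines and slopes, the threshold $\beta$ for the residual, one attack that meets both thresholds, and lower bounds within the unweighted centrality game.

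A Poisson ratio also governs the minimization of nondecreasing congestion costs \cite{PG}. The idea of optimizing a smoothed coverage objective directly by convex programming is due to Dughmi, Roughgarden and Yan \cite{DRY}. Theorem~\ref{t:fo} is a direct application of known results on maximum coverage, a connection that \cite{IBB} had made for removal attacks.

\section{Conclusions and open issues}

The five games fall into three groups, assuming $\mathrm{P}\ne\mathrm{NP}$. In coverage games both damage and residual can be approximated, with best constants $2/e$ and $\frac32(1-e^{-2})$. In full obligation games only the damage can be. In threshold games with $k\ge2$ neither has a constant-factor approximation.

Theorem~\ref{t:hard} uses small baselines, and we do not know the thresholds when all baselines exceed a fixed positive constant. Theorem~\ref{t:subset} gives only weak NP-hardness, which leaves room for fully polynomial approximation schemes on trees and complete graphs. We also do not know whether the running time in Theorem~\ref{t:exact} can be reduced to $f(\tau)$ times a polynomial.

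\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{t:subset}}

We reduce from Subset Sum \cite{GJ}. Let $a_1,\dots,a_m$ be positive integers with sum $a$, where $m\ge2$, and let $0<T<a$ be the integer target. For $\xi\in\prod_j[0,a_j]$ put $Q(\xi)=\sum_j\xi_j(a_j-\xi_j)$.

In a YES instance some $\xi$ has $|\xi|=T$ and $Q(\xi)=0$. In a NO instance, every $\xi$ with $|\xi|$ within $1/2$ of $T$ has $Q(\xi)\ge1/4$. Indeed, rounding each $\xi_j$ to the nearer of $0$ and $a_j$ gives an integer sum different from $T$. So $\sum_j\min\{\xi_j,a_j-\xi_j\}\ge1/2$, while $\max\{\xi_j,a_j-\xi_j\}\ge1/2$ for each $j$.

Let $\delta=a^{-10}$. In both constructions $x$ has neighbors $1,\dots,m$ with baselines $1-\delta a_j$, and we write $p_j=1-\delta\xi_j$. Let $e_r$ be the $r$th elementary symmetric polynomial, and let $c_r=\int_0^1t^r(1-t)^{m-r}dt$. Thus
\[
c_1=\frac1{m(m+1)},\qquad \frac{c_2}2=\frac{c_1}{m-1}\ge a^{-3}.
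\]
We have $g_{N(x)}(p)=\sum_rc_r\delta^re_r(\xi)$. The terms with $r\ge3$ sum to at most $\sum_{r\ge3}(\delta a)^r/r!\le(\delta a)^3$. Also $2e_2(\xi)=|\xi|^2+Q(\xi)-\sum_ja_j\xi_j$. Hence
\begin{equation}\label{e:taylor}
g_{N(x)}(p)=c_0+c_1\delta|\xi|+\frac{c_2\delta^2}2\Big(|\xi|^2+Q(\xi)-\sum_ja_j\xi_j+\theta(\xi)\Big),
\end{equation}
with $0\le\theta(\xi)\le\delta a^6$. Each construction cancels the term $\sum_ja_j\xi_j$.

\textbf{a.} Attach to each $j$ a leaf $j'$ with baseline $1-\frac32c_2\delta a_j$. Let all slopes be $1$, and let $B=\delta(a-T)$. With $q=1-p$,
\[
F(p)=g_{N(x)}(p)+\sum_j\Big(\frac13+\frac{q_j+q_{j'}}6+\frac{q_jq_{j'}}3\Big).
\]
Raising a neighbor of $x$ lowers $F$ at rate at least $\frac16+c_1$. For $p\ge p^*$, raising a leaf lowers it at rate at most $\frac16+\frac{\delta a}3<\frac16+c_1$. The budget does not suffice to raise all the neighbors to $1$. So an optimal attack leaves the leaves alone and has $|\xi|=T$.

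For such attacks $q_jq_{j'}/3=\frac{c_2\delta^2}2a_j\xi_j$. By \eqref{e:taylor}, $F$ is then a constant plus $\frac{c_2\delta^2}2(Q+\theta)$. Thus an optimal attack has $Q\le\delta a^6<1/4$ in a YES instance, and $Q\ge1/4$ in a NO instance.

\textbf{b.} On the complete graph with $m+1$ nodes, $F=(m+1)g_{N(x)}$. Let
\[
L_j=R_j=1-\frac{\delta a_j}{m-1},\qquad B=\delta\Big(\sum_jR_ja_j-T\Big)>0 .
\]
An optimal attack spends the whole budget, so $\sum_jR_j\xi_j=T$. Equivalently,
\begin{equation}\label{e:budget}
|\xi|=T+\frac{\delta}{m-1}\sum_ja_j\xi_j .
\end{equation}
This implies $T\le|\xi|\le T+\delta a^2$ and $0\le|\xi|^2-T^2\le3\delta a^3$. Substituting \eqref{e:budget} into the linear term of \eqref{e:taylor} shows that an optimal attack minimizes $|\xi|^2-T^2+Q+\theta$ subject to \eqref{e:budget}.

In a NO instance it has $Q\ge1/4$. In a YES instance, start from $\xi$ with $|\xi|=T$ and $Q=0$. Some coordinate is $0$, because $T<a$. Increasing it by at most $2\delta a^2$ achieves \eqref{e:budget}, with $Q\le2\delta a^3$. So an optimal attack has $Q\le5\delta a^3+\delta a^6<1/4$. \qed

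\section{Proof of Theorem~\ref{t:nc2}}

Apart from $x$, our graphs have three kinds of nodes. The \textit{gadgets} are the neighbors of $x$, and they are pairwise nonadjacent. Each gadget is adjacent to some \textit{free} nodes and to some private leaves, called \textit{helpers}. Free nodes have slopes $1$. Gadgets and helpers have baseline $1$ and slopes equal to a large number $\Lambda$.

The function $F$ is affine in each variable and takes values in $[0,n]$. So resetting all gadgets and helpers to $1$ changes the residual of an attack by at most $nB/\Lambda$. Call an attack \textit{clean} if it leaves these nodes at $1$.

For clean attacks, the first integral in \eqref{e:nc2} is a constant in $[0,1]$. A gadget with $i$ live neighbors other than $x$ contributes $\psi(i)$, where $\psi(i)=0$ for $i\le k-2$, and otherwise
\[
\psi(i)=\binom i{k-1}\int_0^1t^{k-1}(1-t)^{i-k+2}\,dt=\frac{i-k+2}{(i+1)(i+2)}.
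\]

\textbf{a, b.} Let $(H,K)$ be an instance of Clique, with $3\le K\le|V(H)|$. The free nodes are the vertices of $H$, with baseline $1$. Let $B=K$ and $s_u=1-p_u$. Put $\lambda=\frac{K(K-2)}{2(K-1)}$ and
\begin{align*}
a&=\psi(k)-\psi(k-1)=\frac{k-2}{k(k+1)(k+2)},\\
b&=2\psi(k-1)-\psi(k)=\frac4{k(k+1)(k+2)},\\
c&=\psi(2k-2)-\psi(2k-1)=\frac1{(2k-1)2k(2k+1)}.
\end{align*}
A gadget adjacent to $u$, $v$ and $k-2$ helpers contributes $\psi(k)-a(s_u+s_v)-bs_us_v$ in expectation. We create $M=2(K-1)k(k+1)(k+2)$ of these for each edge $uv$. A gadget adjacent to $u$ and $2k-2$ helpers contributes $\psi(2k-1)+cs_u$. We create $M(a\deg_H(u)+b\lambda)/c$ of these for each vertex $u$; this number is an integer of polynomial size. A clean attack then has damage
\[
\Delta=Mb\Big(\sum_{uv\in E(H)}s_us_v-\lambda|s|\Big).
\]

Removing a clique of size $K$ gives $\Delta=4K$. If there is no such clique, the Motzkin--Straus theorem \cite{MS} states that $\sum_{uv\in E(H)}s_us_v\le\frac12\big(1-\frac1{K-1}\big)|s|^2$ for all $s\ge0$. As $|s|\le K$, this is at most $\lambda|s|$, so every clean attack has $\Delta\le0$.

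For part a, give free nodes removal cost $1$ and all other nodes cost $K+1$. For part b, take $\Lambda=2^nnK$. Without a clique every attack has damage at most $2^{-n}$, whereas with a clique $2^{-n}\Delta_{\max}\ge4K\cdot2^{-n}$.

\textbf{c.} Take an instance of Proposition~\ref{p:gap}, and put
\[
m=|\mathcal E|,\quad D=\ln(1/\varepsilon),\quad T=\lceil D^2\rceil mK(1+|U|),\quad \kappa=(k+1)(k+2).
\]
For each $u\in U$ create a group $C_u$ of $T$ free nodes with baseline $1/(|U|T^2)$. For each $u$ create $mT$ gadgets, each adjacent to all of $C_u$ and to $k-2$ helpers. For each $E\in\mathcal E$ create $T$ gadgets, each adjacent to all of $\bigcup_{u\in E}C_u$ and to $k-1$ helpers. Let $B=KT$ and $\Lambda=nB$.

Under a clean attack, a gadget has $k-2+X$ live neighbors other than $x$, where $X=\sum_jX_j$ is a sum of independent indicators. It contributes $\E[Xf(X)]$, where $f(X)=\frac1{(X+k-1)(X+k)}$. We have $Xf(X)\le X$, and $Xf(X)\le1/X$ for $X\ge1$. Let $\mu=\E X$. Since $f$ is convex and decreasing,
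\begin{equation}\label{e:gadget}
\E[Xf(X)]=\sum_j\E X_j\cdot\E f(1+X-X_j)\ge\mu f(1+\mu)\ge\frac1{\kappa\mu}\quad\text{if }\mu\ge1 .
\end{equation}

In the YES case, raise the $K$ groups indexed by $S$ to $1$. The gadgets of these groups and of the members of $\mathcal E$ contribute at most $1/T$ each. The remaining gadgets contribute at most $1/(|U|T)$ each. So $F_{\min}\le1+mK+m+m\le4mK$.

In the NO case, consider a clean attack. Let $\mu_u=\sum_{j\in C_u}p_j$ and $S=\{u:\mu_u\ge1\}$, and note that $\sum_u\mu_u\le2KT$. Suppose first that $S$ misses some $E\in\mathcal E$. The $T$ gadgets of $E$ have $1\le\mu\le1+|U|$, so by \eqref{e:gadget} they contribute at least $mKD^2/\kappa$. Suppose instead that $S$ meets every member of $\mathcal E$. The NO condition forces $|S|\ge KD$. By \eqref{e:gadget} and the Cauchy--Schwarz inequality, the gadgets of the groups contribute at least
\[
\frac{mT}\kappa\sum_{u\in S}\frac1{\mu_u}\ge\frac{mT}{\kappa}\cdot\frac{|S|^2}{2KT}\ge\frac{mKD^2}{2\kappa}.
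\]
Allowing for attacks that are not clean, $F_{\min}\ge mKD^2/(2\kappa)-1$. For a small enough constant $\varepsilon$, this exceeds $C\cdot4mK$. \qed

\section{Proof of Theorem~\ref{t:three}}

It is NP-hard to decide whether a cubic graph $H$ has an independent set of size $K$ \cite{GJ}. Create a paper with authors $\{x,u,v\}$ for each edge $uv$, and let $B=K/2$. Let $z_u\in[0,\frac12]$ be the change of $p_u$ in the useful direction, which is upward in $\Gamma_{FC}$ and downward in $\Gamma_{FO}$. By \eqref{e:cov} and \eqref{e:fo},
\[
\Delta=c\,|z|-\frac13\sum_{uv\in E(H)}z_uz_v,
\]
with $c=1$ in $\Gamma_{FC}$ and $c=\frac12$ in $\Gamma_{FO}$. So damage $cK/2$ is attainable exactly when some $z$ with $|z|=K/2$ has independent support. Since $z_u\le\frac12$, this happens exactly when $H$ has an independent set of size $K$. \qed

\end{document}
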